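# Chaining Meets Secret Sharing: Optimal Multilevel Information Bounds for Neural Nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to universal constants, how much a multilevel regularized neural net of total radius at most one can overfit when any $r$ of its layers share at most $J_r$ nats with the training set. The answer is an explicit formula, valid for all depths, radii, sample sizes and positive nondecreasing sequences $J$. For $d\le n$ layers of radius $1/d$ and $J_r=r$, the chained bound of Asadi and Abbe has order $\sqrt{d/n}$, whereas the true worst case is $\Theta(\log d/\sqrt n)$. The upper bound chains along random subnets instead of initial segments of the net. The lower bound spreads the training labels over the layers with a multi-scale wiretap code. In particular, with radii $1/d$, if every set of $r$ layers is independent of the data, then the generalization error is $O(r^{-1/2})$. This exponent is optimal even for plain ReLU nets with the squared loss.

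## 1 Introduction

We study how far the multilevel generalization bound of Asadi and Abbe [1] can be improved. That bound concerns nets whose $k$th layer stays within relative distance $\alpha_k$ of a reference matrix. It restores the layers one at a time, and charges step $k$ for all the information that the first $k$ layers hold about the training set. When $\alpha_k=1/d$ and each layer contributes one nat, the charges add up to order $\sqrt{d/n}$.

If only these $d$ informations are known, the bound is optimal (Proposition 1). It is noted in [1] that the layers may be reordered, and that the resulting coverings need not be the best ones. This raises the question of what follows from information constraints on *all* sets of layers. When the information in a set depends only on its size and the radii are equal, reordering gains nothing.

We show that a large gain is nevertheless available, and we find its order. Keeping the first $r$ layers approximates the net within $1-r/d$. Keeping $r$ random layers and amplifying them approximates it within $r^{-1/2}$, for any Lipschitz activation. Chaining these approximations gives Theorem 1, which turns $\sqrt d$ into $\log d$ in the example above.

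Our main result, Theorem 2, shows that nothing more can be gained. For all radii of sum at most one and all positive nondecreasing information budgets, one learning algorithm attains every scale of the new chain simultaneously. In particular, the logarithm is necessary. That construction uses a specially designed Lipschitz output map. Theorem 3 shows that ordinary ReLU layers already force the exponent $1/2$.

**Further related literature.** Mutual information bounds originate in [4, 5] and were chained in [2]. The bound of [1] was carried over to residual nets in [3], with the same dependence on depth. Our chain is a stochastic chain in the sense of Zhou, Tian and Liu [6]. Other general frameworks appear in [7, 8], and [8] is sharp for Gaussian processes. These frameworks leave open which chain to use for a net. The layerwise bounds of [9] concern hidden representations, and the depth-independent bound of [10] assumes that the weights vary slowly with depth. We know of no earlier improvement of the depth dependence in [1] that uses only the mutual informations of sets of layers, and of no earlier matching lower bound.

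Our approximation is a form of Maurey's sampling argument [11], which is applied within layers in [12, 13]. Dropping whole layers is stochastic depth [14]; see [15] for related error estimates in continuous time. Our inclusion probabilities are those of threshold sampling [16].

The lower bounds use Wyner's wiretap coding [17], the connection between layered secrecy and secret sharing [18], Shamir's scheme [19], and Massey's scheme with random linear codes [20]. Parity across examples is used against sample-wise bounds in [21], and Lipschitz functions of a vector output are used for lower bounds in [22]. The case of zero information is an analogue for nets of bounded indistinguishability [23].

**Notation.** Information is measured in nats. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. For $A\subseteq[d]=\{1,\dots,d\}$, let $W_A=(W_k)_{k\in A}$ and $\alpha(A)=\sum_{k\in A}\alpha_k$. An algorithm $P_{W|S}$ receives $S=(Z_1,\dots,Z_n)\sim\mu^{\otimes n}$. With an independent $Z\sim\mu$, its generalization error is
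$$\mathrm{gen}(\mu,P_{W|S})=\mathbb E\Big[\ell(W,Z)-\frac1n\sum_{i=1}^n\ell(W,Z_i)\Big].$$

## 2 Preliminary: The prefix bound

Fix nonzero reference matrices $M_1,\dots,M_d$ and radii $\alpha_1,\dots,\alpha_d>0$. Put $M=\prod_k\|M_k\|$ and $a=\sum_k\alpha_k$. The parameter set is
$$\mathcal W(\alpha)=\{w=(W_1,\dots,W_d):\ \|W_k-M_k\|\le\alpha_k\|M_k\|\text{ for all }k\}.$$
On an instance with $|x|\le R$, the net computes
$$x_0=x,\qquad x_k=\phi_k(W_kx_{k-1}),\qquad h_w(x)=x_d.$$
Each $\phi_k$ is $1$-Lipschitz, and $\phi_k(0)=0$ for $k<d$. For $z=(x,y)$, the loss satisfies
$$|\ell(w,z)-\ell(w',z)|\le L|h_w(x)-h_{w'}(x)|.$$

This includes the setting of [1]. Allowing a general output map $\phi_d$ does not enlarge that setting, since $\phi_d$ can be absorbed into the loss. We extend the loss to an $L$-Lipschitz function of an arbitrary output $v$ by $\inf_w\{\ell(w,z)+L|v-h_w(x)|\}$. It is then also defined for weights outside $\mathcal W(\alpha)$.

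Theorem 1 of [1], which we call the *prefix bound*, states that
$$\mathrm{gen}(\mu,P_{W|S})\le LMR\sqrt{\frac2n}\,\sum_{k=1}^d\alpha_ke^{\alpha_1+\dots+\alpha_{k-1}}\sqrt{I(S;W_1,\dots,W_k)}.\tag{1}$$
Our lower bounds concern $a\le1$, which includes the residual scaling $\alpha_k=1/d$ of [3]. In this regime, (1) makes the best use of the quantities it contains.

**Proposition 1.** *Let $a\le1$ and $0\le I_1\le\dots\le I_d\le n$. There are a ReLU net with $M=R=1$ and squared $\ell_2$ loss, a distribution $\mu$, and an algorithm such that $I(S;W_1,\dots,W_k)\le I_k$ for all $k$ and*
$$\mathrm{gen}(\mu,P_{W|S})\ge\sum_{k=1}^d\alpha_k\sqrt{\frac{I_k}{2n}}.$$

The proof is in Appendix C.

## 3 Information profiles and thinning radii

**Definition 1 (Information profile).** Let $0\le J_1\le\dots\le J_d\le\infty$. An algorithm *has profile $J$* under $\mu$ if $I(S;W_A)\le J_{|A|}$ for every nonempty $A\subseteq[d]$.

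**Definition 2 (Thinning radii).** For $\alpha\in[0,\infty)^d$ and $0\le r\le d$, let
$$t_r=\min_{|A|\le r}\alpha([d]\setminus A),\qquad \lambda_r=\min_{0\le h\le r}\frac{t_h}{r+1-h},\qquad \rho_r=\sqrt{t_r\lambda_r}.$$
With $f_r=\min\{1,\sqrt{J_r/n}\}$ and $f_0=0$, define
$$\Phi_n(\alpha,J)=\sum_{r=1}^d(\rho_{r-1}-\rho_r)f_r=\sum_{r=0}^{d-1}\rho_r(f_{r+1}-f_r).\tag{2}$$

The sequence $\rho_r$ decreases from $\rho_0=a$ to $\rho_d=0$. As functions of $\alpha$, both $t_r$ and $\lambda_r$ are minima of linear forms with nonnegative coefficients. Hence their geometric mean $\rho_r(\alpha)$ is concave and coordinatewise nondecreasing.

With the layers taken in order of decreasing radius, the prefix argument gives (2) with $t_r$ in place of $\rho_r$. Taking $h=r$ in the definition of $\lambda_r$ shows that $\rho_r\le t_r$.

**Example 1.** If $\alpha_k=2^{-k}$, then $\rho_r=t_r$. Up to scale, these are the radii of the rotation example in [1]. If instead $\alpha_k=1/d$, then
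$$t_r=1-\frac rd,\qquad \rho_r=\sqrt{\frac{1-r/d}{r+1}}.$$

## 4 The thinning algorithm

For $c\in[0,\infty)^d$, let $c\cdot w$ be the net with layers $M_k+c_k(W_k-M_k)$. It depends only on the layers with $c_k\neq0$. The following procedure chooses $c$ without looking at the weights or the data.

**Algorithm 1 (Thinning).** The input is $\alpha\in[0,\infty)^d$ and $0\le r\le d$.

1. If $t_r=0$, return $c_k=\mathbf 1\{\alpha_k>0\}$.
2. Put $\lambda=\lambda_r$ and $p_k=\min\{1,\alpha_k/\lambda\}$. Call layer $k$ *heavy* if $\alpha_k>\lambda$, and *light* otherwise. Let $h$ be the number of heavy layers, and set $c_k=1$ on them.
3. Visit the light layers in order of depth. A light layer is *active* if fewer than $r-h$ light layers have been kept before it. Keep an active layer with probability $p_k$, using a fresh coin.
4. Set $c_k=1/p_k$ on the kept light layers and $c_k=0$ on the other light layers.

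**Lemma 1.** *Let $\alpha\in[0,\infty)^d$ have sum at most $a$. The output of Algorithm 1 has at most $r$ nonzero entries, and satisfies $\sum_kc_k\alpha_k\le a$ and $\mathbb Ec_k\le1$ for all $k$. For every $w\in\mathcal W(\alpha)$ and $|x|\le R$,*
$$\big(\mathbb E|h_{c\cdot w}(x)-h_w(x)|^2\big)^{1/2}\le2\sqrt2\,e^{2a}MR\,\rho_r(\alpha).$$

The proof is in Appendix B. The error introduced at an active layer is conditionally centered, so it is orthogonal in $L^2$ to the error inherited from earlier layers. The activation that follows cannot increase their sum. Since the total radius does not grow, the procedure can be iterated.

## 5 Generalization bound

**Theorem 1.** *Every algorithm with profile $J$ satisfies*
$$|\mathrm{gen}(\mu,P_{W|S})|\le16\sqrt2\,e^{2a}LMR\;\Phi_n(\alpha,J).$$

*Proof outline.* Thin the net repeatedly, to $d=r_m>\dots>r_0=0$ layers. After averaging over its own coins, the link from $r_j$ to $r_{j-1}$ layers is a bounded function of at most $r_j$ layers. By concavity, the expected bound on this function is of order $\rho_{r_{j-1}}(\alpha)$. The link therefore costs order $\rho_{r_{j-1}}f_{r_j}$, and a suitable choice of the $r_j$ gives (2). The complete proof is in Appendix B.

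**Remark 1.** Theorem 1 improves on (1) as a bound in terms of the profile. For a particular algorithm whose information is concentrated in its last few layers, (1) can be smaller. For large $a$, (1) also has the better exponential factor.

## 6 A matching lower bound

**Theorem 2.** *Let $n\ge1$, $a\le1$ and $0<J_1\le\dots\le J_d$. There are a net, a distribution $\mu$ and an algorithm with profile $J$ such that*
$$\mathrm{gen}(\mu,P_{W|S})\ge10^{-4}\,\Phi_n(\alpha,J).$$
*The net has the given radii, identity references, $R=1$, ReLU hidden activations, and a fixed $1$-Lipschitz output map with values in $[-1,1]$. The labels are signs and the loss is the squared loss, so $L=4$.*

The construction has two ingredients. The first is a single Gaussian vector whose weighted sum is hard to predict from any set of its coordinates.

**Lemma 2.** *There is a centered Gaussian vector $(g_1,\dots,g_d)$ with $\mathrm{Var}(g_k)=2$ such that $X=\sum_k\alpha_kg_k$ satisfies*
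$$\mathrm{Var}(X\mid g_A)\ge(\rho_{|A|}/14)^2\qquad\text{for all }A\subseteq[d].$$

The second ingredient uses this one source of noise to hide a bit at every scale.

**Lemma 3 (Multi-scale sharing).** *Let $0\le q_1<\dots<q_m<d$ satisfy $\rho_{q_{j+1}}\le\rho_{q_j}/4$, and put $\sigma_j=\rho_{q_j}/70$. For every $\eta>0$ there are an integer $N$, a $16$-Lipschitz map $D:\mathbb R^N\to\mathbb R$, and, for each $b\in\{\pm1\}^m$, random vectors $v_1,\dots,v_d$ in the unit ball of $\mathbb R^N$, such that:*

*(a) $D(\sum_k\alpha_kv_k)=\sum_j\sigma_jb_j$ almost surely;*

*(b) if $|A|\le q_j$ and $b,b'$ agree in their first $j-1$ coordinates, then the laws of $v_A$ under $b$ and $b'$ are within $\eta$ in total variation.*

*Proof outline for Theorem 2.* The bits $b_j$ are increasingly accurate copies of a training label. Layer $k$ adds $\alpha_kv_k$ to the hidden state, and the output map decodes the sum. A set of layers learns about $b_j$ only if it has more than $q_j$ members, so $b_j$ may use the budget $J_{q_j+1}$. This bit contributes order $\rho_{q_j}f_{q_j+1}$ to the generalization error, and the contributions add. Appendix C proves the theorem and both lemmas.

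**Corollary 1.** *For $a\le1$ and $J_1>0$, the supremum of $\mathrm{gen}/(LMR)$ over all nets with radii $\alpha$, losses, distributions and algorithms with profile $J$ is $\Theta(\Phi_n(\alpha,J))$, with universal constants.*

**Example 2.** Let $d\ge2$, $\alpha_k=1/d$ and $J_r=\beta r^\gamma$, where $\beta,\gamma>0$ and $J_d\le n$. By (2), up to constants depending on $\gamma$,
$$\Phi_n(\alpha,J)\asymp\sqrt{\frac\beta n}\,\sum_{r=0}^{d-1}\sqrt{1-r/d}\;(r+1)^{(\gamma-3)/2}.$$
In units of $LMR\sqrt{\beta/n}$, the orders are as follows.

| Profile | Prefix bound (1) | True worst case |
|---|---|---|
| $\gamma<1$ | $d^{\gamma/2}$ | $1$ |
| $\gamma=1$ | $\sqrt d$ | $\log d$ |
| $\gamma>1$ | $d^{\gamma/2}$ | $d^{(\gamma-1)/2}$ |

The proof of (1) uses only operator norms and the triangle inequality, so it applies to other vector norms as well. No argument of that generality can give Theorem 1.

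**Proposition 2.** *Let $a\le1$, and measure vectors, operator norms and Lipschitz constants in $\ell_1$. For every $J$ there are a net with $M=R=1$ and $L=4$, a distribution, and an algorithm with profile $J$ such that*
$$\mathrm{gen}(\mu,P_{W|S})\ge\frac18\sum_{r=1}^d(t_{r-1}-t_r)f_r.$$

The proof is in Appendix C.

## 7 Decoding with ReLU layers

Suppose that $\alpha_k=1/d$, that every set of $r$ layers is independent of $S$, and that $I(S;W)\le I$. Theorem 1 bounds the generalization error by a constant times
$$LMR\,r^{-1/2}\min\{1,\sqrt{I/n}\}.$$
The exponent $1/2$ does not depend on the freedom to design an output map.

**Theorem 3.** *For every $\delta>0$ there is $c_\delta>0$ with the following property. Let $n,r\ge1$, $I\ge0$ and $d\ge r^{1+\delta}/c_\delta$. There are a net with radii $1/d$, $M=R=1$, entrywise ReLU activations, identity output map and squared $\ell_2$ loss, a distribution with labels of norm one, and an algorithm such that every set of $r$ layers is independent of $S$, $I(S;W)\le I$, and*
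$$\mathrm{gen}(\mu,P_{W|S})\ge c_\delta\,r^{-1/2-\delta}\min\{1,\sqrt{I/n}\}.$$
*There are also universal constants $c,C>0$ such that, for $d\ge C^r$, the same holds with $c\,r^{-1/2}$ in place of $c_\delta r^{-1/2-\delta}$.*

*Proof outline.* Share each label recursively with a linear code of constant length. The early layers write the shares into the hidden state. The later layers decode them by projecting onto one half-space per codeword. A ReLU layer with an orthogonal reference performs such a projection exactly, so decoding does not increase $M$. The complete proof is in Appendix D.

We do not know whether plain ReLU nets with the squared loss attain (2) up to a constant for every profile. The constructions also use large widths, and the optimal bound at a prescribed width remains open.

## A Information-theoretic tools

**Lemma 4** ([5, Theorem 1], for bounded functions). *Let $V$ be jointly distributed with $S$, and let $Z\sim\mu$ be independent of both. If $|G(v,z)|\le B$ everywhere, then*
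$$\Big|\mathbb E\Big[G(V,Z)-\frac1n\sum_iG(V,Z_i)\Big]\Big|\le B\sqrt{2I(S;V)/n}.$$

The left side is also at most $2B$, and hence at most $2B\min\{1,\sqrt{I(S;V)/n}\}$.

**Lemma 5.** *If $U$ takes at most $K$ values and the conditional laws of $V$ given $U$ are pairwise within $\eta$ in total variation, then $I(U;V)\le K\eta\log K$.*

*Proof.* The conditional laws have a common part of mass at least $1-K\eta$. Thus $V$ can be simulated from an erasure channel that reveals $U$ with probability at most $K\eta$. Apply data processing. ∎

All our lower bounds use the following experiment. The instance is uniform on $n$ distinct points $x^{(1)},\dots,x^{(n)}$, and the label encodes an independent uniform sign $Y$. Let $B_i$ be the sign of the first training example with instance $x^{(i)}$, or a fresh uniform sign if there is none.

Given $0\le\varepsilon_1\le\dots\le\varepsilon_m\le\varepsilon_{m+1}=1$, put $b_{i,m+1}=B_i$. Obtain $b_{i,j}$ by multiplying $b_{i,j+1}$ by an independent sign of mean $\varepsilon_j/\varepsilon_{j+1}$, where $0/0=0$. Write $b_{\le j}$ for all the bits of levels at most $j$, and $b_{>j}$ for those of levels $j+1,\dots,m$.

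**Lemma 6.** *We have $I(S;b_{\le j})\le n\varepsilon_j^2$. Suppose that, up to an additive constant, the trained net has loss $(\kappa_0+\sum_{j=1}^m\kappa_jb_{i,j}-Y)^2$ at instance $x^{(i)}$, for fixed $\kappa_j\ge0$. Then*
$$\mathrm{gen}(\mu,P_{W|S})\ge\sum_{j=1}^m\kappa_j\varepsilon_j.$$

*Proof.* The $B_i$ are independent uniform signs, independent of the training instances. By data processing, $I(S;b_{\le j})\le nI(B_1;b_{1,j})\le n\log(1+\varepsilon_j^2)$.

Expand the square in the loss. The terms without $Y$ have the same expectation on training and test examples. The cross term has mean zero on a test example, and on a training example whose instance has occurred earlier. At a first occurrence, its mean is $-2\sum_j\kappa_j\varepsilon_j$. The expected fraction of first occurrences is $1-(1-1/n)^n\ge1/2$. ∎

Finally, we need two discretizations of (2).

**Lemma 7.** *Let $\rho_0\ge\dots\ge\rho_{d-1}>\rho_d=0$ and $0\le f_1\le\dots\le f_d$ be arbitrary, and put $\Phi=\sum_r(\rho_{r-1}-\rho_r)f_r$.*

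*(a) There are $0=r_0<\dots<r_m=d$ with $\sum_j\rho_{r_{j-1}}f_{r_j}\le4\Phi$.*

*(b) There are $0\le q_1<\dots<q_m=d-1$ with $\rho_{q_{j+1}}\le\rho_{q_j}/4$ and $\sum_j\rho_{q_j}f_{q_j+1}\ge\Phi/4$.*

*Proof.* (a) Let $r(s)=\min\{r:\rho_r\le s\}$, so that $\Phi=\int_0^{\rho_0}f_{r(s)}\,ds$. Put $r_j=r(\rho_{r_{j-1}}/2)$ until $d$ is reached. The intervals $(\rho_{r_{j-1}}/4,\rho_{r_{j-1}}/2]$ are disjoint, and the integrand is at least $f_{r_j}$ on the $j$th interval.

(b) Start at $d-1$. Repeatedly pass from $q$ to the largest $q'$ with $\rho_{q'}\ge4\rho_q$, as long as one exists. List the visited indices in increasing order, and put $q_0=-1$. Then $\rho_{q_{j-1}+1}<4\rho_{q_j}$. The terms of $\Phi$ with $q_{j-1}+1<r\le q_j+1$ therefore sum to at most $4\rho_{q_j}f_{q_j+1}$. ∎

## B Proofs of the thinning and generalization bounds

We first record a property of the inclusion probabilities. Suppose that $t_r>0$, and let $\lambda$ and $p_k$ be as in Algorithm 1. Then at most $r$ layers are heavy, and
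$$\sum_kp_k=r+1,\qquad 1+\sum_kp_k(1-p_k)\le\frac{2t_r}{\lambda}.\tag{3}$$

To verify this, sort the radii in decreasing order. For $h\le r$ we have $t_h\ge(r+1-h)\alpha_{r+1}$, so $\lambda\ge\alpha_{r+1}$. Next,
$$\sum_kp_k=\min_{0\le h\le d}(h+t_h/\lambda)=r+1$$
by the definition of $\lambda$. It follows that $\sum_{k>r}p_k=t_r/\lambda$ and $\sum_{k\le r}(1-p_k)=t_r/\lambda-1$. Adding these two identities gives the inequality in (3).

**Proof of Lemma 1.** If $t_r=0$, then $c\cdot w=w$ and all claims hold. Assume $t_r>0$.

At most $r-h$ light layers are kept, and each has new radius $c_k\alpha_k=\lambda$. By (3), the original light radii sum to $\lambda(r+1-h)$. This proves the claims on the support and the total radius. The bound $\mathbb Ec_k\le1$ is immediate from steps 3 and 4.

Let $\tilde c$ equal $1$ on the inactive light layers and agree with $c$ elsewhere. Let $x_k$, $\tilde x_k$ and $x_k'$ be the states of $w$, $\tilde c\cdot w$ and $c\cdot w$. Put $\Delta_k=W_k-M_k$ and $R_k=R\prod_{i\le k}\|M_i\|$. Since $\sum_kc_k\alpha_k\le a$,
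$$|x'_k|\le e^aR_k\qquad(k<d).\tag{4}$$

*Sampling error.* The inputs to $\phi_k$ in $\tilde c\cdot w$ and $w$ differ by
$$W_k(\tilde x_{k-1}-x_{k-1})+(\tilde c_k-1)\Delta_k\tilde x_{k-1}.$$
Condition on the coins before layer $k$. The first term is then fixed. The second vanishes unless $k$ is active and $p_k>0$. In that case it has mean zero, and $\tilde x_{k-1}=x'_{k-1}$ because no earlier layer is inactive. By (4), its second moment is at most $e^{2a}R_k^2\lambda^2p_k(1-p_k)$.

Thus $E_k=\mathbb E|\tilde x_k-x_k|^2/R_k^2$ satisfies
$$E_k\le(1+\alpha_k)^2E_{k-1}+e^{2a}\lambda^2p_k(1-p_k).$$
Iterating and using (3), we obtain
$$\mathbb E|\tilde x_d-x_d|^2\le2e^{4a}M^2R^2\rho_r^2.\tag{5}$$

*Stopping error.* The inputs to $\phi_k$ in $\tilde c\cdot w$ and $c\cdot w$ differ by
$$(M_k+\tilde c_k\Delta_k)(\tilde x_{k-1}-x'_{k-1})+(\tilde c_k-c_k)\Delta_kx'_{k-1}.$$
The two nets agree before the first inactive layer, and $\tilde c_k=1$ from that layer on. Hence (4) gives
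$$|\tilde x_d-x'_d|\le e^{2a}MR\,\lambda\sum_{k\text{ inactive}}p_k.$$

Let $Q=\sum_{k\text{ active}}(\mathbf 1\{k\text{ kept}\}-p_k)$. This is a sum of martingale differences, so $\mathbb EQ=0$ and $\mathbb EQ^2\le\sum_kp_k(1-p_k)$. If some layer is inactive, exactly $r-h$ light layers were kept, and (3) gives $\sum_{k\text{ inactive}}p_k=1+Q$. In all cases this sum is at most $|1+Q|$. By (3), $\mathbb E(1+Q)^2\le2t_r/\lambda$.

Therefore the bound (5) also holds for $\tilde x_d-x'_d$. The triangle inequality in $L^2$ finishes the proof. ∎

**Proof of Theorem 1.** Take $r_0,\dots,r_m$ from Lemma 7(a), and put $c^{(m)}=(1,\dots,1)$. Products of vectors below are entrywise. Given $c^{(j)}$, run Algorithm 1 on $(c^{(j)}\alpha,r_{j-1})$, and multiply its output by $c^{(j)}$ to obtain $c^{(j-1)}$. All coins are independent of $(S,W)$.

By Lemma 1, $c^{(j)}$ has at most $r_j$ nonzero entries, $\sum_kc_k^{(j)}\alpha_k\le a$, and $\mathbb Ec^{(j)}_k\le1$. In particular $c^{(0)}=0$, so $c^{(0)}\cdot W$ is the reference net, whose expected generalization error is zero.

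For each possible value $\gamma$ of $c^{(j)}$, define
$$G_{j,\gamma}(w,z)=\ell(\gamma\cdot w,z)-\mathbb E\big[\ell(c^{(j-1)}\cdot w,z)\mid c^{(j)}=\gamma\big].$$
This function depends only on the layers in the support of $\gamma$. Since $\gamma\cdot w\in\mathcal W(\gamma\alpha)$, Lemma 1 gives
$$|G_{j,\gamma}(w,z)|\le2\sqrt2e^{2a}LMR\,\rho_{r_{j-1}}(\gamma\alpha)\qquad\text{for all }w,z.$$
Apply Lemma 4 to each of these functions, average over $\gamma$, and sum the telescoping links:
$$|\mathrm{gen}(\mu,P_{W|S})|\le4\sqrt2e^{2a}LMR\sum_{j=1}^m\mathbb E\big[\rho_{r_{j-1}}(c^{(j)}\alpha)\big]f_{r_j}.$$
By concavity and monotonicity, each expectation is at most $\rho_{r_{j-1}}(\alpha)$. Lemma 7(a) completes the proof. ∎

## C Proofs of the lower bounds

Each net below acts on a direct sum of $n$ blocks, and $x^{(i)}$ is supported on block $i$.

**Proof of Proposition 1.** Use blocks $\mathbb R^2$, identity references and the identity output map. In block $i$, the instance is $(1,1)/\sqrt2$ and the label is $(0,Y)$. In the experiment of Appendix A, take $m=d$ and $\varepsilon_k=\sqrt{I_k/n}$.

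Let $W_k$ act on block $i$ by $(s,u)\mapsto(s,u+\alpha_kb_{i,k}s)$. Since $a\le1$, all states are nonnegative and ReLU leaves them unchanged. The loss is
$$\frac12+\Big(\frac{1+\sum_k\alpha_kb_{i,k}}{\sqrt2}-Y\Big)^2.$$
The first $k$ layers are functions of $b_{\le k}$, so Lemma 6 gives both claims. ∎

**Proof of Lemma 2.** Relabel so that $\alpha_1\ge\dots\ge\alpha_d$. Split $[d]$ into consecutive groups $C_1,C_2,\dots$. Each group is the shortest nonempty initial segment of the remaining indices whose $\alpha$-mass is at least the mass of all indices after it.

For $k\in C_i$, put $g_k=\theta_i+\theta_k'$, where all $\theta_i,\theta_k'$ are independent standard normal variables. The conditional variance of $\theta_i$ given $g_A$ is $1/(1+|C_i\cap A|)$. Hence
$$\mathrm{Var}(X\mid g_A)=\sum_{k\notin A}\alpha_k^2+\sum_i\frac{\alpha(C_i\setminus A)^2}{1+|C_i\cap A|}.\tag{6}$$

The case $A=[d]$ is trivial. Let $r=|A|<d$, $\lambda=\lambda_r$ and $T=\alpha([d]\setminus A)\ge t_r$. It suffices to show that (6) is at least $T\lambda/192$.

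Let $E=\{k:\alpha_k<\lambda/2\}$, a final segment of $[d]$. If $\alpha(E\setminus A)\le T/2$, the first sum in (6) is at least $T\lambda/4$. Assume therefore that $\alpha(E\setminus A)>T/2$. By (3),
$$\frac T\lambda\ge\sum_{k\notin A}p_k=1+\sum_{k\in A}(1-p_k)\ge1+\frac{|A\cap E|}2.$$
Thus $|A\cap E|\le2T/\lambda-2$ and $\alpha(E)\le2T$.

Let $E'$ be the union of the groups meeting $E$. Minimality of the first such group gives $\alpha(E'\setminus E)\le\alpha(E)$, so $|E'\setminus E|\le4T/\lambda$. Consequently
$$s:=|A\cap E'|\le6T/\lambda-2.$$

Let $\mathcal I$ index the groups in $E'$ up to and including the first one disjoint from $A$, or all groups in $E'$ if there is none. Then $|\mathcal I|\le s+1$. Each group has at least the mass of all later groups, so
$$\sum_{i\in\mathcal I}\alpha(C_i\setminus A)\ge\tfrac12\alpha(E'\setminus A)\ge T/4.$$
By Cauchy–Schwarz, the second sum in (6) is at least $(T/4)^2/(2s+1)\ge T\lambda/192$. ∎

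**Proof of Lemma 3.** Put $\eta'=\eta/(m+2)$, and let $G$ be standard normal in $\mathbb R^N$.

*Step 1: A codebook.* Let $K=\lceil e^{N/20}\rceil$. For large $N$, there are vectors $z_{s,l}\in\{\pm1\}^N$, indexed by $s=\pm1$ and $l\in[K]$, such that:

- any two of them are at distance at least $\sqrt N$;
- for $U$ uniform on $[K]$, the laws of $z_{1,U}+5G$ and $z_{-1,U}+5G$ are within $\eta'$ in total variation.

Indeed, draw the vectors independently and uniformly. By Hoeffding's inequality, the first property fails with probability at most $2K^2e^{-N/8}\to0$. For the second, let $\Lambda_z$ be the density of $z+5G$ with respect to the law of $5G$. Its squared $L^2$ norm under that law is $e^{N/25}$. By independence,
$$\mathbb E\Big\|\frac1K\sum_l(\Lambda_{z_{1,l}}-\Lambda_{z_{-1,l}})\Big\|_{L^2}^2\le\frac{2e^{N/25}}K\to0.$$
The $L^2$ norm bounds total variation, so both properties hold with probability tending to one.

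*Step 2: Encoding.* With independent uniform indices $U_j\in[K]$, put
$$\xi=\sum_j\sigma_jz_{b_j,U_j}.$$
Take $g$ and $X$ from Lemma 2, and write $g_k=\beta_kX+g_k^\perp$ with $g^\perp$ independent of $X$. Then $\sum_k\alpha_k\beta_k=1$ and $\sum_k\alpha_kg_k^\perp=0$. Form $\zeta_1,\dots,\zeta_d\in\mathbb R^N$ from $N$ independent copies of $g^\perp$, independently of $\xi$, and set
$$v_k=\frac{\beta_k\xi+\zeta_k}{2\sqrt N}.$$
Thus $\sum_k\alpha_kv_k=\xi/(2\sqrt N)$.

Lemma 2 with $A=\emptyset$ gives $\mathrm{Var}(X)\ge25\sigma_1^2$. Also $\beta_k^2\mathrm{Var}(X)\le2$ and $|\xi|\le\frac43\sigma_1\sqrt N$. Hence $|\beta_k\xi|\le0.4\sqrt N$.

Since $\mathrm{Var}(g_k^\perp)\le2$, the event $\max_k|\zeta_k|>1.6\sqrt N$ has probability at most $\eta'$ for large $N$. On this event, replace all the $\zeta_k$ by zero. Then $|v_k|\le1$ always, and the weighted sum is unchanged.

*Step 3: Decoding.* Suppose that two sequences $(b_i,U_i)_{i\le m}$ first differ at level $j$. Their vectors $\xi$ are at distance at least
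$$\sqrt N\Big(\sigma_j-2\sum_{i>j}\sigma_i\Big)\ge\sigma_j\sqrt N/3.$$
Their values of $\sum_i\sigma_ib_i$ differ by at most $8\sigma_j/3$. So $\xi/(2\sqrt N)\mapsto\sum_i\sigma_ib_i$ is well defined and $16$-Lipschitz. Let $D$ be an extension to $\mathbb R^N$ with the same Lipschitz constant. This proves (a).

*Step 4: Secrecy.* Let $|A|\le q_j$ and $\tau=5\sigma_j$. If $u\in\mathbb R^A$ satisfies $\langle u,\beta_A\rangle=1$, then
$$\mathrm{Var}\langle u,g^\perp_A\rangle=\mathrm{Var}(X-\langle u,g_A\rangle)\ge\mathrm{Var}(X\mid g_A)\ge\tau^2.$$
By scaling, $\mathrm{Cov}(g_A^\perp)\succeq\tau^2\beta_A\beta_A^{\mathsf T}$. Therefore, before the replacement in Step 2, $2\sqrt N\,v_A$ has the law of
$$\big(\beta_k(\xi+\tau G)+\zeta'_k\big)_{k\in A},$$
where $\zeta'$ is independent Gaussian noise whose law does not depend on $b$.

For $i\ge j$ we have $\tau\ge5\sigma_i$. Thus $\xi+\tau G$ is distributed as $\sigma_i(z_{b_i,U_i}+5G)$ plus an independent vector that does not involve $b_i$. By Step 1, flipping $b_i$ changes its law by at most $\eta'$. At most $m$ flips lead from $b$ to $b'$, and the replacement costs at most $2\eta'$ more. This proves (b). ∎

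**Proof of Theorem 2.** Take $q_1,\dots,q_m$ from Lemma 7(b). Run the experiment of Appendix A with $\varepsilon_j=f_{q_j+1}/\sqrt2$. Independently for each $i$, apply Lemma 3 to $(b_{i,1},\dots,b_{i,m})$ to obtain $v_{i,1},\dots,v_{i,d}$. The parameter $\eta$ is chosen below.

*The net.* Each block is $\mathbb R\times\mathbb R^N\times\mathbb R^N$, and $x^{(i)}$ is $(1,0,0)$ in block $i$. Let $W_k$ act on that block by
$$(s,u,u')\mapsto(s,\ u+\alpha_ks\,v_{i,k}^+,\ u'+\alpha_ks\,v_{i,k}^-),$$
where $v^+$ and $v^-$ are the entrywise positive and negative parts. Then $W_k$ is within $\alpha_k$ of the identity. All states are nonnegative, so ReLU leaves them unchanged. The output map receives a point $(1,u,u')$ of block $i$ with $u-u'=\sum_k\alpha_kv_{i,k}$.

On all points that can arise in this way, define $\phi_d=D(u-u')/24$. Within one block this is $1$-Lipschitz, because $16\sqrt2<24$. Points in different blocks are at distance at least $\sqrt2$, while the values have absolute value at most $\sigma_1/18<1/2$. Hence $\phi_d$ extends to a $1$-Lipschitz map into $[-1,1]$ that does not depend on $S$.

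*The generalization error.* The prediction at $x^{(i)}$ is $\sum_j\rho_{q_j}b_{i,j}/1680$. Lemmas 6 and 7(b) give
$$\mathrm{gen}(\mu,P_{W|S})\ge\frac{\Phi_n(\alpha,J)}{4\cdot1680\sqrt2}\ge10^{-4}\Phi_n(\alpha,J).$$

*The profile.* Let $A$ be nonempty, and let $j$ be the number of thresholds $q_l$ smaller than $|A|$. The weights depend on $S$ only through the bits, so
$$I(S;W_A)\le I(S;b_{\le j})+I(b_{>j};W_A\mid b_{\le j}).$$
The first term is zero if $j=0$. Otherwise it is at most $n\varepsilon_j^2\le J_{q_j+1}/2\le J_{|A|}/2$.

The second term is zero if $j=m$. Otherwise $|A|\le q_{j+1}$, and by Lemma 3(b) the conditional laws of $W_A$ with $b_{\le j}$ fixed are pairwise within $n\eta$. Lemma 5 bounds the term by $2^{nm}n^2m\eta\log2$. Choose $\eta$ so that this is at most $J_1/2$. Then $I(S;W_A)\le J_{|A|}$. ∎

**Proof of Proposition 2.** Apply Lemma 7(b) to the sequence $t_r$, and take $\varepsilon_j=f_{q_j+1}$. Fix a prime field with more than $d+1$ elements. Share each $b_{i,j}$ by drawing an independent uniform polynomial of degree at most $q_j$ with constant term $b_{i,j}$, and giving its value at $k$ to layer $k$. Any $q_j$ of these values are independent of the bit. By Lemma 6, the shares have profile $J$.

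Each block has a first coordinate, where the instance equals $1$, and one further coordinate for each pair consisting of a layer and an $m$-tuple of shares. In block $i$, layer $k$ adds $\alpha_k$ times the first coordinate to the coordinate indexed by $k$ and its shares of $b_{i,1},\dots,b_{i,m}$. Its $\ell_1$ operator distance from the identity is $\alpha_k$.

Consider two outcomes in one block whose bits first differ at level $j$. Their level-$j$ polynomials agree at no more than $q_j$ layers, so their final states are at $\ell_1$ distance at least $2t_{q_j}$. Their values of $\frac12\sum_lt_{q_l}b_{i,l}$ differ by at most $\frac43t_{q_j}$. States in different blocks are at distance at least $2$, and their values differ by at most $4/3$.

This value therefore extends to a $1$-Lipschitz output map into $[-1,1]$. With the squared loss, Lemmas 6 and 7(b) give the claim. ∎

## D Proof for ReLU nets

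**Proof of Theorem 3.**

*Step 1: Sharing a sign.* Let $q$ be a large integer and $m=10q$. There is a binary linear code of length $m+1$ whose distance and dual distance are both at least $q+2$. To see this, take a uniformly random subspace of dimension $m/2$. A fixed nonzero vector lies in it, or in its dual, with probability at most $2^{1-m/2}$. For large $q$, there are at most $2^{0.48m}$ vectors of weight at most $q+1$, so a union bound applies.

Write codewords in sign notation as $(s,\omega)\in\{\pm1\}\times\{\pm1\}^m$. Distinct codewords satisfy
$$\langle\omega,\omega'\rangle\le4m/5.\tag{7}$$
To share $s$, draw a uniform codeword with first coordinate $s$. By the dual distance, any $q$ coordinates of $\omega$ are uniform, whatever $s$ is.

Take a complete $m$-ary tree of height $H=\max\{1,\lceil\log_qr\rceil\}$, with $\Lambda=m^H$ leaves. Put a sign at the root, and let every internal node share its sign among its children with fresh randomness.

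The law of any set of fewer than $(q+1)^H$ leaves does not depend on the root sign. This follows by induction on the height. At most $q$ subtrees of the root contain $(q+1)^{H-1}$ or more of these leaves, and the leaves observed in each other subtree are independent of that subtree's sign. In particular, any $r\le q^H$ leaves are independent of the root.

*Step 2: Writing the leaves.* Assume $d\ge2^{m+2}\Lambda$. Put
$$g=\Big\lfloor\frac d{2\Lambda}\Big\rfloor,\qquad u_0=\frac g{2d}\in\Big[\frac1{8\Lambda},\frac1{4\Lambda}\Big],\qquad\theta=\frac5{66},\qquad u_h=(\theta\sqrt m)^hu_0.$$

The state is $(x,1/2)\in\mathbb R^p\times\mathbb R$. The vector $x$ has a value coordinate for every node, a bias coordinate for every internal node, and one dummy coordinate. Thus $p\le3\Lambda/2$. In the instance, the bias of a node of height $h$ is $\sqrt m\,u_{h-1}$, and all other coordinates of $x$ are zero.

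Assign $g$ writing steps to each leaf. Such a step applies $\mathrm{Id}+E_k$, where $E_k$ adds $\pm1/d$ times the last coordinate to the leaf's value, according to the leaf's sign. Hence $\|E_k\|=1/d$. After at most $d/2$ steps, every leaf holds $u_0$ times its sign. Throughout these steps,
$$|x|^2\le\Lambda u_0^2\Big(1+\sum_{h\ge1}\theta^{2(h-1)}\Big)\le\frac5{32\Lambda}\le\frac1{4p}.\tag{8}$$
In particular, the instance has norm at most one.

*Step 3: Decoding by projections.* Process the internal nodes from the bottom up. Consider a node of height $h$ with true codeword $(s,\omega)$, and put $\beta=\sqrt m\,u_{h-1}$. Inductively, its children's values, its bias and its own value are
$$\beta\,(\omega/\sqrt m,\ 1,\ 0).$$
For each codeword $(s',\omega')$, in a fixed order, project $x$ onto the half-space $\langle\nu,x\rangle\le0$. Here $\nu$ is supported on these coordinates, with
$$\nu=(\omega'/\sqrt m,\ -4/5,\ -s'),\qquad|\nu|^2=66/25.$$

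By (7), nothing moves before the true codeword is reached. At the true codeword, $\langle\nu,x\rangle=\beta/5$, and the coordinates become
$$\beta\,\big((1-\theta)\omega/\sqrt m,\ 1+4\theta/5,\ \theta s\big).$$
For every later codeword,
$$\langle\nu,x\rangle\le\beta\Big[\tfrac45(1-\theta)-\tfrac45\big(1+\tfrac45\theta\big)+\theta\Big]<0,$$
so nothing moves again. The node now holds $u_hs$, which completes the induction.

There are at most $2^m\Lambda\le d/4$ projections. They do not depend on the signs, and they preserve (8). At the end, the root holds $u_H$ times its sign. Add idle steps to make $d-1$ steps in all, and put $E_k=0$ except at writing steps.

*Step 4: Realization by ReLU layers.* At a projection step, let $\nu_k=\nu/|\nu|$. At any other step, let $\nu_k$ be the dummy coordinate vector.

Choose an orthogonal matrix $O_k$ of size $p+1$ whose first row is $(-\nu_k,0)$ and whose other rows all have last entry $1/\sqrt p$. Such a matrix exists because the last coordinate vector lies in the $p$-dimensional space $(\nu_k,0)^\perp$. By (8), every coordinate of $O_k(x,1/2)$ other than the first is nonnegative. Therefore
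$$\mathrm{ReLU}\big(O_k(x,1/2)\big)=O_k\big(x-\max\{0,\langle\nu_k,x\rangle\}\nu_k,\ 1/2\big).$$
This is the required projection, expressed in the basis $O_k$.

Put $O_0=\mathrm{Id}$. For $k<d$, define
$$M_k=O_kO_{k-1}^{\mathsf T},\qquad W_k=O_k(\mathrm{Id}+E_k)O_{k-1}^{\mathsf T},$$
and let $W_d=M_d=e_{\rm root}^{\mathsf T}O_{d-1}^{\mathsf T}$. Every reference has norm one, and $\|W_k-M_k\|\le1/d$. This net carries out Steps 2 and 3 and outputs the root value.

*Step 5: The learning problem.* Take the direct sum of $n$ copies of this net. The instance $x^{(i)}$ is the initial state in block $i$, and its label is $Ye_i\in\mathbb R^n$. Run the experiment of Appendix A with one level and $\varepsilon_1=\min\{1,\sqrt{I/n}\}$. Put $b_{i,1}$ at the root of the $i$th tree, sharing independently across trees.

Any $r$ layers depend on at most $r$ leaves of each tree, so they are independent of $S$. The loss at $x^{(i)}$ is $(u_Hb_{i,1}-Y)^2$. Lemma 6 gives $I(S;W)\le I$ and
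$$\mathrm{gen}(\mu,P_{W|S})\ge u_H\varepsilon_1\ge\frac18\Big(\frac\theta{\sqrt m}\Big)^H\varepsilon_1.$$

Fix $q=q(\delta)$ so large that the code exists, $m\le q^{1+\delta}$, and $\theta/\sqrt m\ge q^{-1/2-\delta}$. Since $q^H\le qr$, we have $\Lambda\le(qr)^{1+\delta}$ and $u_H\ge(qr)^{-1/2-\delta}/8$. This proves the first claim for a sufficiently small $c_\delta$.

For the second claim, take $q$ to be the larger of $r$ and a sufficiently large universal constant. Then $H=1$ and $u_1\ge c/\sqrt r$, and the depth requirement $d\ge2^{m+2}m$ follows from $d\ge C^r$. ∎
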